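\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{theorem*}{Theorem}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\non}{\mathit{non}}

\title{\Large\bf Designing Optimal Resilient Classifiers using Matching Heads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which classifiers inherit adversarial resilience from their feature extractors, and how accurate they can be. Eykholt and Prakash stated that every function of resilient extractors is resilient. That statement is false in general, and its proof covers a lookup table that tolerates no extractor errors. We replace it with a necessary and sufficient condition. The functions that satisfy the condition, which we call matching heads, can correct errors. We prove that no deterministic classifier built from the same extractors guarantees a higher robust accuracy than the best matching head. For non-binary extractors with independent errors, we find the optimal guarantee exactly, for any number of extractors and labels. In particular, if no extractor is correct more than half of the time, then nothing improves on both the best single extractor and a constant guess. Above one half, exponentially many labels can be classified resiliently with exponentially small error.
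\end{abstract}

\section{Introduction}
A small change to an image can make a neural network mislabel it, although a person sees the same object as before~\cite{szegedy}. Such \textit{adversarial inputs} are a serious obstacle in applications like road sign recognition. One response is to split the task into simpler questions, such as the color and shape of the sign. Each question is answered by a feature extractor that resists attack, and a final function, the \textit{head}, combines the answers.

Eykholt and Prakash proposed this methodology~\cite{ep}. Their main result, the Parallel Composition Resilience theorem, states that if $F_1,\dots,F_n$ are $\lambda$-resilient, then so is $G(F_1,\dots,F_n)$, with no condition on the head $G$. Some condition is needed, as we show by example. Their proof is valid when every label has one tuple of features and $G$ looks that tuple up. Such a classifier fails as soon as one extractor errs, so its accuracy falls as features are added.

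In our work, we identify all heads that preserve resilience. A resilient extractor prevents an attacker from turning a right answer into a wrong one, but it allows one wrong answer to be exchanged for another. A head may therefore use \textbf{which} features match a label, and it must ignore \textbf{how} the others fail to match. We call such heads \textit{matching heads}.

We prove that matching heads are exactly the heads that preserve resilience (Theorem~\ref{thm:exact}), and that no other way of using the extractors has a better guarantee (Theorem~\ref{thm:complete}). We then compute the best guarantee under independent errors (Theorem~\ref{thm:acc}) and study how it depends on the number of labels (Theorems~\ref{thm:cap} and~\ref{thm:large}).

\section{Related Works}
Certified defenses provide the extractors that a composition theorem starts from~\cite{wong,cohen}. The direct successor of~\cite{ep} is by Eykholt \emph{et al.}~\cite{augment}. They require an extractor to be constant near an input, which makes every head safe. Their guarantee holds at the inputs where all of the extractors are robust at once.

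Later work allows some extractors to fail. G\"urel \emph{et al.} give lower bounds on the robust accuracy of a weighted vote over binary auxiliary models with independent errors~\cite{gurel}. Most recently, Liu \emph{et al.} certify hard and soft decoding of binary error-correcting output codes~\cite{liu,dietterich}. These are sufficient conditions for particular heads. Blum \emph{et al.} study when robust learning algorithms can be boosted~\cite{blum}. They also meet a barrier at one half, in a model where the learner is rerun on new distributions.

Our accuracy bounds have precedents outside machine learning. Nitzan and Paroush showed that a weighted majority is the best vote on two alternatives~\cite{np}. Amir and Wool found the quorum system of highest availability, that is, the intersecting family of largest product measure~\cite{aw}. This is the case of Theorem~\ref{thm:acc} in which all labels share one intersecting family. Hilton bounded the total size of several cross-intersecting families~\cite{hilton}, which corresponds to monotone heads with weak extractors. The families of a general matching head need not intersect, so these results do not cover them. Our proof extends Hoffman's eigenvalue method, in the form Friedgut used for product measures~\cite{friedgut}.

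We borrow three further ideas. Bounding robustness through perturbations shared by different classes follows Bhagoji \emph{et al.}~\cite{bhagoji}. Theorem~\ref{thm:cap} uses standard random coding, and a Singleton-type attack like the one used for online adversarial channels~\cite{djl}. Theorem~\ref{thm:large} is a reduction to the complete intersection theorem of Ahlswede and Khachatrian~\cite{ak}, in the weighted form given by Filmus~\cite{filmus}.

The earlier composition results show that certain designs are robust. To our knowledge, ours are the first to characterize all resilient heads and to give guarantees that no other deterministic design can exceed. They also cover features with more than two values, where nearest-codeword decoding can destroy resilience.

\section{Formal Background Definitions}
We use the notions of oracle and resilience from~\cite{ep}, and add the terms needed to compare designs. Inputs lie in $\mathbb{R}^d$ with an $\ell_p$ norm. Both $p\in[1,\infty]$ and $\lambda>0$ are fixed throughout, and $[n]=\{1,\dots,n\}$.

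\subsection{Classifiers}
A \textbf{classifier} assigns a label to each input. Its \textbf{oracle} returns the true label, or the symbol $\non$ if no label applies. Inputs with a true label are \textbf{natural}, and the others are \textbf{nonsense}.

Informally, a task says which combinations of features belong to which label. Formally, a \textbf{task} consists of finite sets $Y_1,\dots,Y_n$ of feature values with product $Y$, a set $Z$ of $M\ge2$ labels, and a map $O_G:Y\to Z\cup\{\non\}$ for which every set $C_z=O_G^{-1}(z)$ is nonempty. The task is \textbf{coded} if each $C_z$ consists of one tuple $s_z$. The proofs in~\cite{ep} assume a coded task.

An \textbf{extractor} $F_i$ is a classifier with values in $Y_i$, together with its oracle $O_i$. We write $F(x)$ and $O(x)$ for the tuples of extracted and true features. The true label of $x$ is $O_G(O(x))$, and $x$ is nonsense if some $O_i(x)=\non$. A \textbf{head} is a map $G:Y\to Z\cup\{\bot\}$, and the \textbf{composition} is $R(x)=G(F(x))$. The output $\bot$ is an abstention and always counts as incorrect.

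Feature $i$ is \textbf{stable} for $z$ if all tuples in $C_z$ have the same $i$th value $s_z(i)$. Let $K_z$ be the set of stable features, so that $K_z=[n]$ in a coded task. The \textbf{match set} of a tuple $y$ with a label $z$ is
\[
m_z(y)=\{i\in K_z: y_i=s_z(i)\}.
\]
We call $G$ a \textbf{matching head} if each label $z$ has a family $\A_z$ of subsets of $K_z$ such that
\[
G(y)=z \iff m_z(y)\in\A_z .
\]
It is \textbf{monotone} if the families can be chosen closed under taking supersets in $K_z$.

The features that \textbf{separate} two labels form the set
\[
D(z,z')=\{i\in K_z\cap K_{z'}: s_z(i)\ne s_{z'}(i)\}.
\]
The \textbf{majority head} outputs $z$ if, for every $z'\neq z$, the set $m_z(y)$ contains more than half of $D(z,z')$. It abstains if no label qualifies. Two labels cannot both qualify, since their match sets are disjoint on the features that separate them. The majority head is a monotone matching head.

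\subsection{Adversarial Inputs}
A mislabelled natural input is \textbf{$\lambda$-adversarial} if it lies within distance $\lambda$ of a correctly labelled input with the same true label. A classifier with no such inputs is \textbf{$\lambda$-resilient}.

A classifier is \textbf{robust at} a natural input $x$ if it is correct on every input within distance $\lambda$ of $x$ that has the same true label, including $x$. Thus a classifier is $\lambda$-resilient exactly when it is robust wherever it is correct. Its \textbf{robust accuracy} is the probability that it is robust at a random input.

\subsection{Guarantees}
Fix a coded task. A \textbf{profile} $\nu$ is a joint distribution of a true label $z$ and an extracted tuple $y$. It records how the extractors behave when there is no attack. The accuracy of a head is $\acc_\nu(G)=\Pr_\nu[G(y)=z]$.

An \textbf{instance} of $\nu$ consists of a dimension $d$, extractors with their oracles, and a finitely supported data distribution on natural inputs that has profile $\nu$. It is \textbf{resilient} if every extractor is $\lambda$-resilient. It is \textbf{resilient on the data} if every extractor is robust at each data point where it is correct. The second condition is weaker, and is the kind that pointwise certificates can establish.

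A \textbf{scheme} is any rule that receives the extractors as functions on all of $\mathbb{R}^d$, along with the labelled data distribution, and returns a deterministic classifier. It may smooth the extractors, compute their margins, or train a new model. It does not see the oracles away from the data. Its \textbf{guarantee} over a class of instances is the infimum of its robust accuracy over that class.

A profile has \textbf{independent errors} with accuracies $\alpha_1,\dots,\alpha_n\in(0,1)$ if $z$ is uniform and, given $z$, the events $y_i=s_z(i)$ are independent with probabilities $\alpha_i$. The wrong values may have any distribution. For $B\subseteq I\subseteq[n]$, put
\[
\mu_I(B)=\prod_{i\in B}\alpha_i\prod_{i\in I\setminus B}(1-\alpha_i),\qquad \mu=\mu_{[n]} .
\]
A matching head then has accuracy $\frac1M\sum_z\mu(\A_z)$.

\section{Resilient Composition with Matching Heads}
We first state our theorems and then turn them into a design procedure. All proofs are in the appendix.

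\subsection{Composition Resilience Theorems}
Two examples show that the theorems of~\cite{ep} need a hypothesis on the head. Each has one color extractor and just two natural inputs $x,x'$, which lie within distance $\lambda$.
\begin{itemize}
\item Let $G=O_G$ send red and orange to ``warm'' and blue to ``cool''. The input $x'$ is red and is reported as red. The input $x$ is orange and is reported as blue. The extractor is resilient, because the true colors differ. Both inputs are warm, so $x$ is adversarial for $R$, although $G$ is perfectly accurate.
\item Let red, yellow and blue encode Stop, Left Turn Ahead and Hospital. Let $G$ agree with this code, except that it sends yellow to Stop. Both inputs are red, but $x'$ is reported as yellow and $x$ as blue. The extractor is resilient, because it is wrong on both. Again $x$ is adversarial for $R$, although the task is coded.
\end{itemize}
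The proofs in~\cite{ep} pass from $G(F(x))=O_G(O(x))$ to $F(x)=O(x)$. This step is valid for the \textbf{lookup head} of a coded task, which is the matching head with $\A_z=\{[n]\}$. The Exact Composition Resilience theorem gives the full answer.

\begin{theorem}\label{thm:exact}
Fix any task and any head $G$.
\begin{enumerate}
\item[(a)] The composition $R$ is $\lambda$-resilient for every choice of $\lambda$-resilient extractors if and only if $G$ is a matching head.
\item[(b)] Let $G$ be a monotone matching head, and let the extractors be arbitrary. If $x$ has true label $z$ and $\{i\in K_z: F_i\text{ is robust at }x\}\in\A_z$, then $R$ is robust at $x$.
\end{enumerate}
\end{theorem}

For the lookup head, part (b) requires all extractors to be robust, as in~\cite{augment}. For the majority head of a binary code, it is a hard-decoding certificate of the kind in~\cite{liu}.

Part (a) also settles how many extractor errors can be tolerated. We say that $G$ \textbf{corrects $t$ errors} if $G(y)=z$ whenever $y$ differs from a tuple of $C_z$ in at most $t$ places.

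\begin{corollary}\label{cor:errors}
A task has a head that preserves resilience and corrects $t\ge0$ errors if and only if $|D(z,z')|\ge2t+1$ for all $z\ne z'$. In that case the majority head is such a head.
\end{corollary}

A head sees the extractors at a single point, so one might expect a more elaborate design to do better. The Composition Optimality theorem rules this out. It makes no independence assumption.

\begin{theorem}\label{thm:complete}
Fix a coded task and a profile $\nu$. The best guarantee of any scheme over the resilient instances of $\nu$ equals the maximum of $\acc_\nu(G)$ over matching heads. Over the instances that are resilient on the data, it equals the maximum over monotone matching heads.
\end{theorem}

Upper bounds for matching heads are therefore upper bounds for all schemes. The Composition Accuracy theorem gives the sharp one.

\begin{theorem}\label{thm:acc}
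Fix $n$ and $M$. Suppose that errors are independent with accuracies $\alpha_1,\dots,\alpha_n$, and let $H=\{i:\alpha_i>1/2\}$. Over all coded tasks in which every feature has at least three values, and all matching heads, the largest accuracy is
\[
V=\begin{cases}
\max\{1/M,\alpha_1,\dots,\alpha_n\} & \text{if } H=\emptyset,\\[4pt]
\displaystyle\frac12\sum_{B\subseteq H}\max\{\mu_H(B),\mu_H(H\setminus B)\} & \text{if } H\neq\emptyset.
\end{cases}
\]
It is attained by a monotone head for a task in which each extractor predicts the label itself.
\end{theorem}

The lookup head has accuracy only $\prod_i\alpha_i$. If every $\alpha_i$ equals a fixed $\alpha>1/2$, this product tends to $0$ as $n$ grows, while $V$ tends to $1$. By Theorem~\ref{thm:exact}(b), the guarantee $V$ also holds for extractors that are not resilient, provided that they are robust independently with probabilities $\alpha_i$ given the label.

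Weak extractors behave very differently. Take ten labels and many independent classifiers, each correct $40\%$ of the time and otherwise uniformly wrong. A plurality vote has ordinary accuracy close to $100\%$. Yet no scheme can guarantee robust accuracy above $40\%$, even if every classifier is resilient.

Features usually have far fewer values than there are labels. In the last two theorems, every feature has $q$ values and errors are independent with a common accuracy $\alpha$. The Label Capacity theorem determines how many labels can be supported, to within one bit per feature.

\begin{theorem}\label{thm:cap}
Fix $q\ge3$ and $\alpha>1/2$, and let $n\to\infty$.
\begin{enumerate}
\item[(a)] There is $r_0>0$ with $r_0\ge(2\alpha-1)\log_2q-1$ such that, for each $0<r<r_0$, the majority head has error $2^{-\Omega(n)}$ on some coded task with at least $2^{rn}$ labels.
\item[(b)] For each $r>(2\alpha-1)\log_2q$, every matching head for a coded task with at least $2^{rn}$ labels has accuracy at most $1/2+o(1)$.
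\end{enumerate}
\end{theorem}

Without an attacker, and with independent uniform wrong values, Shannon's capacity is at least $\alpha\log_2q-1$. Resilience thus lowers the leading coefficient from $\alpha$ to $2\alpha-1$. The Large Alphabet theorem treats a fixed number of features.

\begin{theorem}\label{thm:large}
Let $1\le k\le n$, let $q\ge n$ be a prime power, and let $2\le M\le q^k$. For $\alpha\in(0,1)$, put
\[
w=\max_{0\le j\le (n-k)/2}\Pr[\mathrm{Bin}(k+2j,\alpha)\ge k+j].
\]
Over all coded tasks with $M$ labels and all monotone matching heads, the largest accuracy lies between $w$ and $w+4^nq^{k-1}/M$.
\end{theorem}

For $M=q^k$ and $q\to\infty$, the best guarantee for extractors that are resilient on the data therefore tends to $w$. An optimal design uses a Reed--Solomon code, reads only $k+2j$ of the features, and accepts a label that matches at least $k+j$ of them.

\subsection{Basic Design}
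Our results suggest the following procedure:
\begin{enumerate}
\item List the stable features of each label.
\item Add features until each pair of labels is separated by at least $2t+1$ of them, where $t$ is the number of errors to be tolerated.
\item Build a $\lambda$-resilient extractor for each feature.
\item Combine the extractors with the majority head.
\end{enumerate}

As an illustration, describe three road signs by their color, shape and legend:
\begin{itemize}
\item Stop: (red, octagon, word)
\item Left Turn Ahead: (yellow, diamond, arrow)
\item Hospital: (blue, square, letter)
\end{itemize}
All three features separate each pair, so the majority head accepts a sign that matches at least two. Suppose that errors are independent and that each extractor has accuracy $0.9$. The lookup head has robust accuracy $0.9^3=0.729$. The majority head has robust accuracy $0.9^3+3(0.9^2)(0.1)=0.972$. By Theorems~\ref{thm:complete} and~\ref{thm:acc}, no scheme guarantees more.

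It is tempting to avoid abstentions by choosing the nearest sign and breaking ties by color. This head is not a matching head. A Stop sign read as (red, diamond, letter) is labelled correctly. An attacker may change the reading to (red, diamond, arrow), which violates the resilience of no extractor because the legend was already wrong. The output then becomes Left Turn Ahead.

\section{Conclusion and Future Work}
We have shown that matching heads are exactly the heads that preserve resilience, and that no scheme has a better guarantee. We have also found how many errors they can correct and how accurate they can be under independent errors.

Several problems remain. The first is to close the gap of one bit per feature in Theorem~\ref{thm:cap}. The second is to decide whether Theorem~\ref{thm:large} holds for heads that are not monotone. Finally, our upper bounds concern deterministic classifiers and the worst instance of a profile. They leave room for randomized predictions, and for designs that use further knowledge of the inputs or extractors that are robust at a larger radius, as in~\cite{blum}.

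\begin{thebibliography}{99}\footnotesize
\bibitem{ak} R. Ahlswede and L. H. Khachatrian. The complete intersection theorem for systems of finite sets. \emph{European J. Combin.} 18, 1997.
\bibitem{aw} Y. Amir and A. Wool. Optimal availability quorum systems: theory and practice. \emph{Inform. Process. Lett.} 65, 1998.
\bibitem{bhagoji} A. N. Bhagoji, D. Cullina, and P. Mittal. Lower bounds on adversarial robustness from optimal transport. \emph{NeurIPS}, 2019.
\bibitem{blum} A. Blum, O. Montasser, G. Shakhnarovich, and H. Zhang. Boosting barely robust learners: a new perspective on adversarial robustness. arXiv:2202.05920, 2022.
\bibitem{cohen} J. Cohen, E. Rosenfeld, and J. Z. Kolter. Certified adversarial robustness via randomized smoothing. \emph{ICML}, 2019.
\bibitem{djl} B. K. Dey, S. Jaggi, and M. Langberg. Codes against online adversaries: large alphabets. \emph{IEEE Trans. Inform. Theory} 59, 2013.
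\bibitem{dietterich} T. G. Dietterich and G. Bakiri. Solving multiclass learning problems via error-correcting output codes. \emph{J. Artif. Intell. Res.} 2, 1995.
\bibitem{augment} K. Eykholt, S. Gupta, A. Prakash, A. Rahmati, P. Vaishnavi, and H. Zheng. Robust classification using robust feature augmentation. arXiv:1905.10904, 2019.
\bibitem{ep} K. Eykholt and A. Prakash. Designing adversarially resilient classifiers using resilient feature engineering. arXiv:1812.06626, 2018.
\bibitem{filmus} Y. Filmus. The weighted complete intersection theorem. \emph{J. Combin. Theory Ser. A} 151, 2017.
\bibitem{friedgut} E. Friedgut. On the measure of intersecting families, uniqueness and stability. \emph{Combinatorica} 28, 2008.
\bibitem{gurel} N. M. G\"urel, X. Qi, L. Rimanic, C. Zhang, and B. Li. Knowledge enhanced machine learning pipeline against diverse adversarial attacks. \emph{ICML}, 2021.
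\bibitem{hilton} A. J. W. Hilton. An intersection theorem for a collection of families of subsets of a finite set. \emph{J. London Math. Soc.} 15, 1977.
\bibitem{liu} S. Liu, T. Alpcan, C. Leckie, and S. Erfani. Correcting errors, correctly: certified robustness for error-correcting output codes. arXiv:2612.21457, 2026.
\bibitem{np} S. Nitzan and J. Paroush. Optimal decision rules in uncertain dichotomous choice situations. \emph{Internat. Econom. Rev.} 23, 1982.
\bibitem{szegedy} C. Szegedy et al. Intriguing properties of neural networks. \emph{ICLR}, 2014.
\bibitem{wong} E. Wong and J. Z. Kolter. Provable defenses against adversarial examples via the convex outer adversarial polytope. \emph{ICML}, 2018.
\end{thebibliography}

\appendix
\section{Formal Proofs}

\subsection{Proof of Theorem~\ref{thm:exact}}
\paragraph{Matching heads preserve resilience.}
Let $x,x'$ be within distance $\lambda$ and have true label $z$. For $i\in K_z$ we have $O_i(x)=O_i(x')=s_z(i)$. Since $F_i$ is resilient, it is correct on both inputs or on neither. Hence $m_z(F(x))=m_z(F(x'))$, and $R$ is also correct on both inputs or on neither.

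\paragraph{No other head does.}
If $G$ is not a matching head, then there are $z,y,y'$ with $m_z(y)=m_z(y')$ and $G(y)=z\ne G(y')$. Change $y$ into $y'$ one coordinate at a time. The match set with $z$ stays the same throughout, and at some step the output ceases to be $z$. We may therefore assume that $y$ and $y'$ differ in a single coordinate $j$.

If $j\notin K_z$, choose $c,c'\in C_z$ with $c_j\neq c'_j$. If $j\in K_z$, choose any $c=c'\in C_z$. In the second case $y_j$ and $y'_j$ both differ from $c_j$, since they are distinct and the match sets agree.

Take distinct inputs $x,x'$ within distance $\lambda$, and set
\[
O(x)=c,\quad F(x)=y,\qquad O(x')=c',\quad F(x')=y'.
\]
Let every oracle return $\non$ on all other inputs. For $i\ne j$, the extractor $F_i$ has the same output on $x$ and $x'$, so it is resilient. The extractor $F_j$ is resilient as well, because either its two true values differ or it is wrong on both inputs. Both inputs have true label $z$, and $R$ is correct only on $x$. So $x'$ is adversarial for $R$.

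\paragraph{Part (b).}
Let $x'$ be within distance $\lambda$ of $x$ and have true label $z$. If $i\in K_z$ and $F_i$ is robust at $x$, then $O_i(x')=O_i(x)=s_z(i)$, and so $F_i(x')=s_z(i)$. Thus $m_z(F(x'))$ contains a member of $\A_z$, and monotonicity gives $R(x')=z$. \qed

\subsection{Proof of Corollary~\ref{cor:errors}}
If every separating set has at least $2t+1$ elements, then $t$ errors leave a strict majority of each one intact. The majority head therefore corrects them.

Conversely, suppose that $D(z,z')=D_1\cup D_2$ with $|D_1|,|D_2|\le t$, and that a matching head $G$ corrects $t$ errors. Choose $y$ equal to $s_z$ on $K_z\setminus D_1$ and to $s_{z'}$ on $K_{z'}\setminus D_2$. These requirements agree where they overlap. Take $c\in C_z$ and overwrite its coordinates in $K_z$ with those of $y$. The result differs from $c$ in at most $t$ places and has the same match set with $z$ as $y$. Hence $G(y)=z$. By symmetry $G(y)=z'$, a contradiction. Theorem~\ref{thm:exact}(a) completes the proof. \qed

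\subsection{Proof of Theorem~\ref{thm:complete}}
On a resilient instance, the composition with a matching head $G$ is robust wherever it is correct, by Theorem~\ref{thm:exact}(a). Its robust accuracy is therefore $\acc_\nu(G)$. On an instance that is resilient on the data, the extractors that are robust at a data point $x$ with label $z$ are exactly those in $m_z(F(x))$. Theorem~\ref{thm:exact}(b) then gives the same conclusion for monotone heads.

It remains to prove the upper bounds, which follow from the next statement.

\begin{theorem*}
There are functions $F_1,\dots,F_n$ and a labelled data distribution with the following property. For every classifier $R$, some choice of oracles makes them a resilient instance of $\nu$ on which the robust accuracy of $R$ is at most $\acc_\nu(G)$ for some matching head $G$. The same holds for instances that are resilient on the data, with $G$ monotone.
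\end{theorem*}

We first note that the vertices of any graph with $N\ge2$ vertices can be placed at distinct points of some $\mathbb{R}^d$ so that two of them are within distance $\lambda$ exactly when they are adjacent.
\begin{itemize}
\item For $p<\infty$, give each vertex the indicator vector of its edges, and add private coordinates so that it has exactly $N$ ones. The $p$th power of the distance is $2N-2$ for adjacent vertices and $2N$ otherwise. Now rescale.
\item For $p=\infty$, use one coordinate for each vertex $v$. It equals $0$ at $v$, $\lambda$ at the neighbors of $v$, and $2\lambda$ elsewhere.
\end{itemize}

\paragraph{The extractors.}
Our graph has a data vertex $x_{z,y}$ for each $z\in Z$ and $y\in Y$. It also has $M(M+1)$ \emph{decoys of type $u$} for each $u\in Y$. Join $x_{z,y}$ to the decoys of type $u$ when
\begin{equation}\label{eq:edge}
m_z(u)=m_z(y).
\end{equation}
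There are no other edges. Place the graph as above. Let $F$ equal $y$ at $x_{z,y}$, equal $u$ at the decoys of type $u$, and be constant elsewhere. Give $x_{z,y}$ the true features $s_z$ and the probability $\nu(z,y)$. This fixes everything that a scheme receives.

\paragraph{The oracles.}
Let $R$ be any classifier. It has at most $M+1$ outputs. So for each $u$ there are $M$ decoys of type $u$ on which $R$ has a common value $g(u)$. Give these decoys the true features $s_z$, one for each $z\in Z$. Let every oracle return $\non$ on the remaining decoys and on all points outside the graph.

Two distinct natural inputs within distance $\lambda$ must be a vertex $x_{z,y}$ and an adjacent decoy, say of type $u$. Suppose that they have the same true $i$th feature, which is then $s_z(i)$. The extractor $F_i$ is correct on the first exactly when $i\in m_z(y)$, and on the second exactly when $i\in m_z(u)$. These conditions agree by~\eqref{eq:edge}. Hence the instance is resilient.

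\paragraph{The head.}
Define
\begin{equation}\label{eq:core}
\A_z=\{A\subseteq[n]: g(u)=z\text{ for all $u$ with }m_z(u)=A\}.
\end{equation}
If $m_z(y)\in\A_z$, then $g(y)=z$, so each $y$ has at most one such label. The families therefore define a matching head $G$, which abstains when there is none.

Suppose that $R$ is robust at $x_{z,y}$. For each $u$ satisfying~\eqref{eq:edge}, some adjacent decoy has true label $z$ and receives the output $g(u)$. Hence $g(u)=z$ for all such $u$, which means that $G(y)=z$. The robust accuracy of $R$ is thus at most $\acc_\nu(G)$.

\paragraph{Resilience on the data.}
Repeat the construction with $m_z(u)\supseteq m_z(y)$ in~\eqref{eq:edge} and $m_z(u)\supseteq A$ in~\eqref{eq:core}. An extractor that is correct at $x_{z,y}$ now has the same output on all adjacent decoys, so the instance is resilient on the data. The families are closed under supersets, and the argument for the head is unchanged. \qed

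\subsection{Proof of Theorem~\ref{thm:acc}}
Fix a coded task with $|Y_i|\ge3$ for all $i$, and a matching head $G$. Let $f_z$ be the indicator function of $\A_z$. Write $a_z=\mu(\A_z)$ and $a=\frac1M\sum_za_z$. We show that $a\le V$ and then that $V$ is attained. The constraint on the families is the following.

\begin{lemma}\label{lem:conflict}
Let $z\ne z'$ and $D=D(z,z')$. If $A,A'\subseteq[n]$ agree outside $D$ and $A\cap A'\cap D=\emptyset$, then $f_z(A)+f_{z'}(A')\le1$.
\end{lemma}
\begin{proof}
Put $y_i=s_z(i)$ for $i\in A$ and $y_i=s_{z'}(i)$ for $i\in A'$. This is consistent because $A\cap A'$ avoids $D$. For all other $i$, choose $y_i$ different from both values, which is possible since $|Y_i|\ge3$. As $A\triangle A'\subseteq D$, we get $m_z(y)=A$ and $m_{z'}(y)=A'$. The output $G(y)$ cannot equal both labels.
\end{proof}

For a pair $z,z'$, we couple two random sets $A,A'$ on the coordinates with $i\notin D(z,z')$ or $\alpha_i\le1/2$. Different coordinates are treated independently.
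\begin{itemize}
\item If $i\notin D(z,z')$, put $i$ in both sets with probability $\alpha_i$, and otherwise in neither.
\item If $i\in D(z,z')$ and $\alpha_i\le1/2$, put $i$ only in $A$ with probability $\alpha_i$, only in $A'$ with probability $\alpha_i$, and otherwise in neither.
\end{itemize}

\paragraph{Upper bound when $H=\emptyset$.}
The coupling now covers every coordinate, and both sets have law $\mu$. We have $1/M\le V\le1/2$. Put
\[
\rho_i=\frac{\alpha_i}{1-\alpha_i},\qquad \rho=\frac{V}{1-V},\qquad \kappa=\rho(M-1)-1 .
\]
Then $\rho_i\le\rho\le1$ and $\kappa\ge0$. The functions
\[
\phi_S(A)=\prod_{i\in S}\frac{\mathbf 1[i\in A]-\alpha_i}{\sqrt{\alpha_i(1-\alpha_i)}},\qquad S\subseteq[n],
\]
form an orthonormal basis for $\mu$. Write $f_z=\sum_Sv_S(z)\phi_S$, and regard $v_S$ as a vector in $\mathbb{R}^Z$. Then $v_\emptyset(z)=a_z$ and $\sum_{S\ne\emptyset}v_S(z)^2=a_z(1-a_z)$.

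Under the coupling, $\E[\phi_{\{i\}}(A)\phi_{\{i\}}(A')]$ equals $-\rho_i$ for $i\in D(z,z')$ and $1$ otherwise. Also $\E[\phi_S(A)\phi_{S'}(A')]=0$ for $S\ne S'$, by independence of the coordinates. Therefore
\[
\E[f_z(A)f_{z'}(A')]=\sum_Sv_S(z)\,Q_S(z,z')\,v_S(z'),
\qquad
Q_S(z,z')=\prod_{i\in S\cap D(z,z')}(-\rho_i).
\]
For $z\ne z'$ the left side is $0$ by Lemma~\ref{lem:conflict}. For $z=z'$ we have $A=A'$, and it is $a_z$. Summing over all ordered pairs gives
\begin{equation}\label{eq:sum}
Ma=M^2a^2+\sum_{S\ne\emptyset}v_S^{\top}Q_Sv_S .
\end{equation}

We claim that $v^\top Q_Sv\ge-\kappa\|v\|_2^2$ for every $S$ and every $v\in\mathbb{R}^Z$. Group the labels into blocks according to the restriction of $s_z$ to $S$. The entry $Q_S(z,z')$ depends only on the blocks of $z$ and $z'$. It equals $1$ within a block and has absolute value at most $\rho$ between blocks. Let $\sigma_b$ be the sum of $v$ over block $b$, and let $L=\sum_b|\sigma_b|$. Then
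\begin{align*}
v^\top Q_Sv&\ge\sum_b\sigma_b^2-\rho\sum_{b\ne b'}|\sigma_b||\sigma_{b'}| &&\text{Entries of $Q_S$}\\
&=(1+\rho)\sum_b\sigma_b^2-\rho L^2 &&\text{Definition of $L$}\\
&\ge\Big(\frac{1+\rho}{M}-\rho\Big)L^2=-\frac{\kappa}{M}L^2 &&\text{At most $M$ blocks}\\
&\ge-\kappa\|v\|_2^2 &&L^2\le\|v\|_1^2\le M\|v\|_2^2 .
\end{align*}
This proves the claim.

By concavity, $\sum_{S\ne\emptyset}\|v_S\|_2^2=\sum_za_z(1-a_z)\le Ma(1-a)$. Equation~\eqref{eq:sum} now gives $Ma\ge M^2a^2-\kappa Ma(1-a)$. Either $a=0$, or we may divide by $Ma$ and obtain
\[
a\le\frac{1+\kappa}{M+\kappa}=\frac{\rho(M-1)}{(1+\rho)(M-1)}=V .
\]

\paragraph{Upper bound when $H\ne\emptyset$.}
Fix $z\ne z'$ and let $I=H\cap D(z,z')$. The coupling gives subsets $A,A'$ of $[n]\setminus I$, each with law $\mu_{[n]\setminus I}$. For every $B\subseteq I$, Lemma~\ref{lem:conflict} applies to $A\cup B$ and $A'\cup(I\setminus B)$. Hence
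\begin{align*}
a_z+a_{z'}&=\E\sum_{B\subseteq I}\Big[\mu_I(B)f_z(A\cup B)+\mu_I(I\setminus B)f_{z'}\big(A'\cup(I\setminus B)\big)\Big]\\
&\le\sum_{B\subseteq I}\max\{\mu_I(B),\mu_I(I\setminus B)\}.
\end{align*}
Summing over the sets $B'\subseteq H$ with $B'\cap I=B$, we have $\mu_I(B)=\sum\mu_H(B')$ and $\mu_I(I\setminus B)=\sum\mu_H(H\setminus B')$. A maximum of two sums is at most the sum of the termwise maxima, so $a_z+a_{z'}\le2V$. Averaging over pairs gives $a\le V$.

\paragraph{Attainment.}
Take $Y_i\supseteq Z$ with $|Y_i|\ge3$, and let $s_z=(z,\dots,z)$. If $H=\emptyset$, use either a constant head or the head that copies the most accurate extractor, abstaining on values outside $Z$.

If $H\ne\emptyset$, use the weighted vote of~\cite{np,aw}. Give each $i\in H$ the positive weight $\ln(\alpha_i/(1-\alpha_i))$, and fix $i_0\in H$. Call $B\subseteq H$ winning if it outweighs $H\setminus B$, or if they tie and $i_0\in B$. Supersets of winning sets are winning, and exactly one of $B$ and $H\setminus B$ wins. So any two winning sets intersect. Different labels have disjoint match sets in this task, so the families $\A_z=\{A:A\cap H\text{ is winning}\}$ define a monotone matching head. Finally, $\ln(\mu_H(B)/\mu_H(H\setminus B))$ is the difference of the two weights. The winner of each complementary pair thus has the larger probability, and the accuracy is $V$. \qed

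\subsection{Proof of Theorem~\ref{thm:cap}}
\paragraph{Part (a).}
For $0<\theta\le1$, put
\[
\psi(\theta,\beta)=-\beta\log_2\frac{1+(q-1)\theta}{q}-(1-\beta)\log_2\frac{1+(q-1)/\theta}{q},
\qquad r_0=\sup_\theta\psi(\theta,\alpha).
\]
At $\theta=1$, the function $\psi(\cdot,\alpha)$ vanishes and has derivative $-(2\alpha-1)(q-1)/(q\ln2)<0$. So $r_0>0$. At $\theta=1/q$, the two fractions are at most $2/q$ and $q$. So $r_0\ge(2\alpha-1)\log_2q-1$.

Given $0<r<r_0$, choose $\theta$ and $0<\beta<\alpha$ with $\psi(\theta,\beta)>r$. Draw $N=2\lceil2^{rn}\rceil$ tuples $s_z$ independently and uniformly from $Y$. Say that $z$ fails on $A\subseteq[n]$ if $|D\cap A|\le|D\setminus A|$ for some $D=D(z,z')$ with $z'\neq z$. This is exactly when the majority head rejects $z$ on the match set $A$.

For fixed $z\ne z'$, each coordinate lies in $D$ independently with probability $(q-1)/q$. For a fixed $A$ with $|A|\ge\beta n$, Markov's inequality gives
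\begin{align*}
\Pr\big[|D\cap A|\le|D\setminus A|\big]&\le\E\,\theta^{|D\cap A|-|D\setminus A|}\\
&=\Big(\frac{1+(q-1)\theta}{q}\Big)^{|A|}\Big(\frac{1+(q-1)/\theta}{q}\Big)^{n-|A|}
\le2^{-n\psi(\theta,\beta)} .
\end{align*}
The last step holds because the first base is at most $1$ and the second is at least $1$. Now let $A$ have law $\mu$. By a union bound and Hoeffding's inequality, each $z$ fails with probability at most
\[
\varepsilon=N2^{-n\psi(\theta,\beta)}+e^{-2(\alpha-\beta)^2n}=2^{-\Omega(n)} .
\]
Fix tuples for which the average failure probability is at most $\varepsilon$, and keep the better half of them. Each fails with probability at most $2\varepsilon$, and removing tuples creates no new failures. A repeated tuple always fails, so for large $n$ the remaining tuples are distinct. They form the required task.

\paragraph{Part (b).}
Let $T$ contain each coordinate independently with probability $2\alpha-1$. Let $A$ be the union of $T$ and a uniformly random subset of $[n]\setminus T$. Then $A$ has law $\mu$. With $f_z$ the indicator function of $\A_z$, put $a_z(T)=\E[f_z(A)\mid T]$.

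Suppose that $z\ne z'$ and that $s_z,s_{z'}$ agree on $T$. Then $D=D(z,z')$ avoids $T$, so $A\triangle D$ has the same conditional law as $A$. Lemma~\ref{lem:conflict} applies to these two sets and gives $a_z(T)+a_{z'}(T)\le1$. Among the labels with a given restriction to $T$, at most one can therefore have $a_z(T)>1/2$. There are at most $q^{|T|}$ restrictions, so the accuracy is at most
\[
\frac12+\frac12\,\E\min\{1,q^{|T|}/M\}.
\]
Since $|T|/n\to2\alpha-1$ in probability and $M\ge2^{rn}$, the expectation tends to $0$. \qed

\subsection{Proof of Theorem~\ref{thm:large}}
A family is $k$-intersecting if any two of its members, possibly equal, share at least $k$ elements. We use the following published result, with $w$ as in Theorem~\ref{thm:large}.

\begin{theorem*}[Weighted complete intersection theorem~\cite{ak,filmus}]
Let $1\le k\le n$, and let all $\alpha_i$ equal $\alpha\in(0,1)$. Every $k$-intersecting family $\A$ of subsets of $[n]$ satisfies $\mu(\A)\le w$.
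\end{theorem*}

For the lower bound, let the tuples $s_z$ be the evaluations of $M$ distinct polynomials of degree less than $k$ at $n$ distinct points of $\mathbb{F}_q$. Two such tuples agree in at most $k-1$ places. Choose $j$ attaining $w$, and put
\[
\A_z=\{A:|A\cap[k+2j]|\ge k+j\}.
\]
Any two of these sets share at least $k$ elements, so no tuple is accepted for two labels. This defines a monotone matching head with accuracy $w$.

For the upper bound, take any monotone matching head $G$. Call $z$ exceptional if $\A_z$ is not $k$-intersecting. For each exceptional $z$, choose $A,A'\in\A_z$ with $|A\cap A'|<k$, and record $A$, $A'$ and the restriction of $s_z$ to $A\cap A'$. There are at most $4^nq^{k-1}$ possible records.

If two labels $z\neq z'$ had the same record, then some tuple $y$ would equal $s_z$ on $A$ and $s_{z'}$ on $A'$. Monotonicity would give both $G(y)=z$ and $G(y)=z'$. So at most $4^nq^{k-1}$ labels are exceptional. Every other label has $\mu(\A_z)\le w$, and the accuracy is at most $w+4^nq^{k-1}/M$. \qed

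\end{document}
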